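# How accurate can performative predictions be in a random environment?

Claude

*Autonomous unpublished manuscript*

## Abstract

A forecaster who is paid by a scoring rule can profit from misreporting when the forecast influences the outcome. Oesterheld, Treutlein, Cooper and Hudson showed that, with three outcomes, every proper scoring rule is defeated by some environment built from that rule. We ask what can be achieved when the environment is drawn from a prior and the rule is tailored to the prior. For three or more outcomes and any absolutely continuous prior over affine environments, we show that strictly proper rules cannot make the typical error arbitrarily small. In a Gaussian model of contracting feedback near the uniform distribution, we then determine the best achievable error exactly as the number of outcomes grows. No scoring rule with at most one riskless report, proper or not, beats this error by a constant factor, except with exponentially small probability. An explicit improper rule attains it, and strictly proper rules cannot. In the same model, the quadratic rule is optimal to first order for weak feedback, but loses an unbounded factor once the limiting Lipschitz constant exceeds $1/\sqrt2$.

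## 1 Introduction

An AI system that only makes predictions still acts on the world, because people respond to what it says [Armstrong and O'Rorke, 2017]. Such predictions are called *performative* [Perdomo et al., 2020]. If announcing a distribution $p$ causes outcomes to follow $f(p)$, an honest prediction is a fixed point of $f$. An expert who maximizes a proper score will generally announce something else.

Oesterheld et al. [2023], henceforth OTCH, asked how small a principal can make the inaccuracy $|p-f(p)|$ by choosing the scoring rule. With two outcomes and Lipschitz $f$, it can be made arbitrarily small (their Theorem 5). With three outcomes, every proper rule has inaccuracy $\Omega(L)$ on some $L$-Lipschitz $f$, as $L\to0$ (their Theorem 7).

This leaves room for a large improvement. The hard environment in their Theorem 7 is constructed from a level curve of the rule, so it might be rare under any fixed prior. Their Theorem 2 concerns random environments, but it fixes a smooth rule and shows only that the error is almost surely nonzero. Their simulations find substantial errors for two standard rules. All of this is consistent with there being rules that are as accurate as we like in 99% of environments. We show that there is a limit to such improvements, and we locate it exactly in a Gaussian model.

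**Contributions.** In Section 4, we fix any number $n\ge3$ of outcomes and any absolutely continuous prior over affine environments. We show that **the probability of $\varepsilon$-accuracy tends to zero with $\varepsilon$, uniformly over strictly proper rules**. This covers OTCH's five-outcome experiment.

In Section 5, we prove our main result. It concerns Gaussian affine environments near the uniform distribution, with Lipschitz constant tending to $2\sigma<1$, as $n\to\infty$. Let $R$ be the error of predicting the uniform distribution. Then **the best achievable inaccuracy is $\psi(\sigma)R$ for an explicit function $\psi(\sigma)=\sigma+O(\sigma^5)$**. The lower bound fails only with exponentially small probability. It needs no properness, continuity, symmetry or bound on the stakes. We assume that at most one report has a score independent of the outcome.

In Section 6, we show in the same model that **strictly proper rules cannot attain this optimum**. We also compute the limiting inaccuracy of the quadratic rule and of an exponential rule.

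Section 7 discusses related work, and Section 8 concludes. Proofs are in Appendix A.

## 2 Background

**Scoring rules.** Let $\Delta$ be the simplex over $n$ outcomes, $u$ the uniform distribution, and $d=n-1$. We identify the tangent space of $\Delta$ isometrically with $\mathbb R^d$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm.

A *scoring rule* is a Borel function $S\colon\Delta\times\{1,\dots,n\}\to[-\infty,\infty)$ under which at least one report has only finite scores. Put $S(p,q)=\mathbb E_{i\sim q}S(p,i)$ and $G(q)=S(q,q)$. The rule is *proper* if $S(p,q)\le G(q)$ for all $p,q$, and *strictly proper* if equality requires $p=q$. For a proper rule, $G$ is convex and interior reports have finite scores. Conversely, the tangent planes of a differentiable strictly convex $G$ define a strictly proper rule [Gneiting and Raftery, 2007].

**Definition 1.** A report is *riskless* if it receives the same finite score for every outcome. A rule is *nondegenerate* if it has at most one riskless report.

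Every strictly proper rule is nondegenerate. A lower bound needs some such condition, since a constant rule makes every report optimal, including the honest ones.

**Gaussian tools.** We use the following standard facts [Ledoux, 2001; Vershynin, 2018]. If $\varphi$ is an $\ell$-Lipschitz function of independent Gaussians with variances at most $1/d$, then
$$\Pr(\varphi\ge\mathbb E\varphi+r)\le \exp(-dr^2/(2\ell^2)).$$
The same holds on the unit sphere of $\mathbb R^d$, with another absolute constant in the exponent. In the Gaussian case, a set $E$ with $\Pr(E)\ge \exp(-\delta d)$ therefore satisfies
$$\mathbb E\operatorname{dist}(\cdot,E)\le\sqrt{2\delta},\qquad \Pr\big(\operatorname{dist}(\cdot,E)>5\sqrt\delta\big)\le \exp(-5\delta d).\tag{1}$$
The *Sudakov–Fernique inequality* says that if centered Gaussian processes satisfy $\mathbb E(X_i-X_j)^2\le\mathbb E(Y_i-Y_j)^2$ for all $i,j$, then $\mathbb E\sup_i X_i\le\mathbb E\sup_i Y_i$.

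## 3 Problem setting

An *environment* is a map $f\colon\Delta\to\Delta$. The principal knows a prior over environments and chooses $S$. The expert knows $f$ and $S$ and reports $p$. The report is published, and one outcome is drawn from $f(p)$. A report is *performatively optimal*, or simply optimal, if it maximizes $S(p,f(p))$.

A *response* is a Borel map from environments to reports. It *succeeds at level $\varepsilon$* in $f$ if its report $p$ is optimal and $|p-f(p)|\le\varepsilon$. Our lower bounds hold for all responses, so the expert may break ties in the principal's favor.

**The Gaussian model.** Fix $0<\sigma<1/2$ and numbers $R=R_n>0$ with $nR_n\to0$. Let $b\in\mathbb R^d$ have $N(0,1/d)$ entries and let $A\in\mathbb R^{d\times d}$ have $N(0,\sigma^2/d)$ entries, all independent. The environment is
$$f(p)=\Pi\big(u+Rb+A(p-u)\big),$$
where $\Pi$ is the projection onto the ball inscribed in $\Delta$.

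The vector $b$ is what the principal does not know about the outcome. Since $|b|\to1$, predicting $u$ without consulting the expert has inaccuracy about $R$. The matrix $A$ is the influence of the prediction, and $\|A\|\to2\sigma<1$. The inscribed ball has radius about $1/n$, so the condition on $R$ keeps the boundary away from the relevant reports.

A sequence of rules has *limiting inaccuracy* $\lambda\in[0,\infty]$ if optimal reports exist with probability tending to one and $|p-f(p)|/R\to\lambda$ in probability, uniformly over optimal reports $p$.

**Additional notation.** In the Gaussian model we write reports as $p=u+Rx$ and outcome distributions as $q=u+Ry$, and we view $S$, $G$ and $f$ as functions of $x$ and $y$. Any finite Borel expression that is affine in $y$ defines a scoring rule.

## 4 Inaccuracy in typical environments

We first show that the obstruction found by OTCH does not depend on an adversary.

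**Theorem 1.** *Let $n\ge3$. Let $f(p)=z+A(p-z)$ be a random affine map of $\Delta$ into itself, where $(z,A)\in\Delta\times\mathbb R^{d\times d}$ has a density. Then the probability of success at level $\varepsilon$ tends to zero as $\varepsilon\to0$, uniformly over strictly proper rules and responses. If the density and $\|(I-A)^{-1}\|$ are bounded by $\Gamma$, this probability is at most*
$$C(n,\Gamma)\,\varepsilon^{(n-2)/(2n-3)}.$$

The first statement applies to stochastic matrices with independent uniform columns, which OTCH use in their simulations. In that experiment, the median inaccuracy is therefore bounded below by a positive constant that does not depend on the strictly proper rule.

The reason is geometric. For most $A$, accuracy forces the sublevel set of $G$ through the fixed point $z$ to have an approximate corner at $z$. The corners of a nested family of convex sets occupy little volume.

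## 5 The best achievable inaccuracy

For $\rho\ge0$, define
$$\tau(\rho)=\sqrt{1+2\sigma^2\rho^2},\qquad \omega(\rho)=\sigma\rho\sqrt{\frac{1+\sigma^2\rho^2}{1+2\sigma^2\rho^2}},$$
and put
$$F(\rho)=(\tau(\rho)-\rho)^2+\omega(\rho)^2,\qquad \psi(\sigma)=\min_{\rho\ge0}\sqrt{F(\rho)}.$$

**Theorem 2.** *Consider the Gaussian model.*

*(a) For every $\varepsilon<\psi(\sigma)$ there is $\kappa>0$ such that, for all large $n$, every nondegenerate rule and every response succeed at level $\varepsilon R$ with probability at most $\exp(-\kappa n)$.*

*(b) Let $\rho_*$ minimize $F$. The nondegenerate rule*
$$S_*(x,y)=\frac{x\cdot y}{|x|}-2\,\big||x|-\rho_*\big|,$$
*with first term zero at $x=0$, has limiting inaccuracy $\psi(\sigma)$.*

*Moreover, $\psi(\sigma)=\sigma+O(\sigma^5)$ as $\sigma\to0$.*

For weak feedback with Lipschitz constant $L$, the expert can thus reduce the principal's error to about $L/2$ times its initial value, and no further. The optimal rule fixes how far the report lies from $u$ and pays only for its direction.

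Part (a) is the difficult direction. Although the prior is rotation invariant, we cannot average a rule over rotations, because averaging scores changes the optimal report. We use concentration of measure instead.

The score of a report is affine in the outcome distribution. Call its normalized slope the report's *bet*. A report chosen in an environment of above-median value cannot score more in an environment of below-median value. This comparison involves only the bet, so it is unaffected by the stakes. Unless success is exponentially unlikely, almost every environment is close to a successful one of below-median value. It follows that rotating the environment cannot, on average, improve the chosen bets. We deduce that a suitable average report and average bet are nearly optimal among all their simultaneous rotations. This is an explicit random matrix problem, and solving it gives $F$.

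## 6 Can proper scoring rules attain the optimum?

Two strictly proper rules are natural candidates. One is the quadratic rule, which in our coordinates is equivalent to $2x\cdot y-|x|^2$. The other is a radial version of the exponential rule that OTCH use for two outcomes.

**Proposition 1.** *Consider the Gaussian model.*

*(a) If $8\sigma^2<1$ and $\chi=\sqrt{1-8\sigma^2}$, the quadratic rule has limiting inaccuracy*
$$\frac{\sigma}{1+\chi}\sqrt{\frac{5-\chi}{\chi}}.$$
*If $8\sigma^2>1$, its limiting inaccuracy is infinite.*

*(b) If $K_n\to\infty$, the strictly proper rule with $G(x)=\exp(K_n|x|^2/2)$ has limiting inaccuracy*
$$\sigma\sqrt{\frac{1-\sigma^2}{1-2\sigma^2}}.$$

Both rules are optimal to first order in $\sigma$, but they separate as the feedback grows. The table evaluates the formulas. A value above 1 means that the expert's report is less accurate than the uniform prediction.

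| Lipschitz constant $2\sigma$ | 0.2 | 0.5 | 0.7 | 0.9 |
|---|---|---|---|---|
| Optimum $\psi(\sigma)$ | 0.100 | 0.250 | 0.352 | 0.454 |
| Exponential rule | 0.101 | 0.259 | 0.377 | 0.521 |
| Quadratic rule | 0.105 | 0.361 | 1.797 | $\infty$ |

No strictly proper rule closes the remaining gap.

**Theorem 3.** *In the Gaussian model, there are $\varepsilon>\psi(\sigma)$ and $\kappa>0$ such that, for all large $n$, every strictly proper rule and every response succeed at level $\varepsilon R$ with probability at most $\exp(-\kappa n)$.*

The optimal rule elicits underconfident reports. Its radius satisfies $\rho_*<\tau(\rho_*)$, so the outcome distribution lies further out than the report, in the direction of the report. This is useful because a report nearer to $u$ has less influence on the outcome. Under a proper rule, the expert would exploit the underconfidence by moving outward.

## 7 Related work

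**Performative prediction.** Perdomo et al. [2020] introduced performative optimality, and Chan [2022] studied scoring rules for particular binary environments. The closest work is OTCH, whose setting we use. Perdomo [2025] studies calibration under performativity and shows that it can conflict with low loss. We know of no earlier bound on the size of the error that holds under a fixed prior and uniformly over scoring rules.

**Other elicitation mechanisms.** Othman and Sandholm [2010] and Boeken et al. [2025] prove impossibility results for exact elicitation of conditional forecasts. Boeken et al. restore honesty by scoring with unbiased estimates of a divergence, and Hudson [2025] does so through zero-sum competition between experts. Our lower bounds concern one expert, one outcome, and a report that is published unchanged.

**Manipulable data.** Frankel and Kartik [2022] show, for linear policies, that a designer gains by underreacting to data that an agent can manipulate. The underconfidence of $S_*$ has a similar explanation.

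**Symmetry and concentration.** Daskalakis and Weinberg [2011] symmetrize auctions by randomizing the mechanism. Here that would require randomizing the published prediction. Obtaining invariance from concentration instead is an idea of Gromov and Milman [1983]. Echenique and Pourbabaee [2024] apply concentration to separated sets in a model of risk sharing. Our Lemma 2 is an elementary form of known decompositions into measures with small covariance [Eldan, 2020]. Studying near-maximizers by adding Gaussian noise is standard [Chatterjee, 2014]. The limiting maximum $\tau$ in Lemma 4 is known [Fyodorov and Le Doussal, 2014; Dembo and Zeitouni, 2015]. We rederive it because we also need the near-maximizers.

## 8 Conclusion and future work

Tailoring a scoring rule to a prior does not remove the inaccuracy of performative predictions in the random environments studied here. In the Gaussian model, we found the exact limit as the number of outcomes grows, and showed that reaching it requires giving up strict properness.

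Three questions remain. First, the best constant for strictly proper rules lies strictly above $\psi(\sigma)$ and is at most the value in Proposition 1(b), but we have not determined it. Second, Theorem 2 uses a Gaussian prior concentrated near the center of the simplex. It does not give the sharp constant for OTCH's stochastic matrices. Third, we do not expect the exponent in Theorem 1 to be optimal.

## A Proofs

### A.1 Preliminaries

**Lemma 1.** *Let $S$ be proper, $p$ an interior report, and $h>0$. Suppose that $q=p+h(p-f(p))$ lies in $\Delta$. If $G(q)\le t$ and $S(p,f(p))\le t$, then $G(p)\le t$.*

*Proof.* Since $S(p,\cdot)$ is affine,
$$t\ge G(q)\ge S(p,q)=(1+h)G(p)-hS(p,f(p))\ge(1+h)G(p)-ht.\qquad\square$$

**Lemma 2.** *Let $Y$ be a random vector on an atomless probability space, with $|Y|\le1$. For each integer $k\ge1$, there is an event $B$ with $\Pr(B)\ge2^{-k}$ and $\|\operatorname{Cov}(Y\mid B)\|\le2/\sqrt k$.*

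*Proof.* Start with the whole space. Suppose that, conditional on the current event, $Z=v\cdot Y$ has variance above $2/\sqrt k$ for some unit vector $v$. Split the event into equally likely halves at a median $m$ of $Z$. The means of $Y$ on the upper and lower halves have the form $\bar Y\pm D$, where
$$|D|\ge v\cdot D=\mathbb E|Z-m|\ge\tfrac12\mathbb E(Z-m)^2>1/\sqrt k.$$
On one half, the squared norm of the mean exceeds $|\bar Y|^2+1/k$. Pass to that half. Since $|Y|\le1$, this can happen fewer than $k$ times. $\square$

### A.2 Proof of Theorem 1

We bound the Lebesgue measure of the successful pairs $(z,A)$ with $\|(I-A)^{-1}\|\le\Gamma$ by $C\varepsilon^{(d-1)/(2d-1)}$. This gives the second statement. The first follows by absolute continuity and then letting $\Gamma\to\infty$. Constants depend only on $n$ and $\Gamma$, and we may take $\varepsilon<1$. Since all iterates of $f$ preserve $\Delta$, the powers of $A$ are bounded by a constant. In particular, $2I-A$ is invertible.

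For interior $z$, call a unit vector $w$ an *$\eta$-normal* at $z$ if $w\cdot(q-z)\le\eta$ for all interior $q$ with $G(q)\le G(z)$. For an interior report $p$ that is not riskless, let $\nu_p$ be the normalized slope of $S(p,\cdot)$. By properness, $\nu_z$ is a $0$-normal at $z$.

**Success gives two more normals.** Let $p$ be a successful report, with value $t=S(p,f(p))\ge G(z)$. Both $p$ and $f(p)$ are within $C\varepsilon$ of $z$. Discard those $z$ within $C\varepsilon$ of the boundary or of the riskless report. This removes measure $O(\varepsilon)$ and ensures that $\nu_p$ and $\nu_z$ exist. If $G(q)\le t$, then $S(p,q)\le S(p,f(p))$, so
$$\nu_p\cdot(q-z)\le C\varepsilon.\tag{2}$$

Now let $q$ be interior with $G(q)\le G(z)$. The map $q'\mapsto(q+f(q'))/2$ has a fixed point $q'$ in $\Delta$. It is interior and satisfies $q'-z=(2I-A)^{-1}(q-z)$. Lemma 1 with $h=1$ gives $G(q')\le t$, so (2) holds for $q'$ as well. Put $w=(2I-A^\top)^{-1}\nu_p$ and note that $|w|\ge1/C$. Then $\nu_p$ and $w/|w|$ are both $\eta$-normals at $z$, with $\eta=C'\varepsilon$.

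**Corners are rare.** Let $0<\theta<1$, and suppose that $z$ has two $\eta$-normals $w_1,w_2$ at distance more than $\theta$. Fix a $\theta/4$-net of the sphere with $O(\theta^{1-d})$ elements. An element $v$ near $(w_1-w_2)/|w_1-w_2|$ satisfies $w_1\cdot v\ge\theta/4$ and $w_2\cdot v\le-\theta/4$.

Suppose $z$ and $z'$ both have this property for the same $v$, and lie on a line parallel to $v$. We may assume $G(z')\le G(z)$. Applying the two normals at $z$ to $z'$ gives $|z-z'|\le4\eta/\theta$. By Fubini's theorem and a sum over the net, all such $z$ together have volume $O(\varepsilon\theta^{-d})$.

**Away from corners, $A$ is constrained.** For every other $z$, success requires $\nu_p$ and $w/|w|$ to be within $\theta$ of $\nu_z$. Since $(2I-A^\top)w=\nu_p$, the component of $A^\top\nu_z$ orthogonal to $\nu_z$ is then $O(\theta)$. For fixed $z$, these matrices have measure $O(\theta^{d-1})$.

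Taking $\theta=\varepsilon^{1/(2d-1)}$ completes the proof. $\square$

### A.3 Optimal rotations in a typical environment

From now on we work in the Gaussian model. Limits are taken along a sequence of dimensions $d\to\infty$, which we suppress. We write $e=(b,A)$ and $e(x)=b+Ax$, and we measure distances between environments using the norm $(|b|^2+\|A\|_F^2)^{1/2}$. In these coordinates the radius of the inscribed ball tends to infinity. Hence $f(x)=e(x)$ for large $d$ whenever $|x|$, $|b|$ and $\|A\|$ are bounded.

Write $A=H+N$ with $H$ symmetric and $N$ skew-symmetric. Let $s=\sigma/\sqrt2$, and let $\mu$ be the semicircle law on $[-2s,2s]$. Call a sequence of environments *regular* if:

- $\|H\|\to2s$, and the five largest singular values of $A$ tend to $2\sigma$;
- for all polynomials $P$ and $Q$,
$$P(H)b\cdot Q(H)b\to\!\int\! PQ\,d\mu,\qquad P(H)b\cdot NQ(H)b\to0,\qquad NP(H)b\cdot NQ(H)b\to s^2\!\!\int\! PQ\,d\mu.\tag{3}$$

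By polynomial approximation, (3) then holds for all functions continuous near $[-2s,2s]$.

**Lemma 3.** *Any sequence of events with probabilities $\exp(-o(d))$ contains a regular sequence.*

*Proof.* Each of the limits holds in probability. For the spectra, we use the standard facts that the eigenvalue distribution of $H$ tends to $\mu$, that the singular value distribution of $A$ tends to the quarter-circle law on $[0,2\sigma]$, and that both operator norms tend to the edges of these laws [Bai and Silverstein, 2010]. The limits (3) follow because $b,H,N$ are independent, $b$ is isotropic Gaussian, and $v\cdot Nw\to0$ and $Nv\cdot Nw-s^2v\cdot w\to0$ for bounded $v,w$ independent of $N$.

It suffices to check monomials, so there are countably many conditions. A diagonal argument gives events of probability at least $1/2$ from which every selection is regular. By (1), the given events contain points within $o(1)$ of these events. Perturbations of size $o(1)$ preserve regularity. $\square$

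We also use the Stieltjes transform of $\mu$ and its derivative. For $\Lambda>2\rho s$ and $\zeta=\sqrt{\Lambda^2-4\rho^2s^2}$,
$$\int\frac{d\mu(\lambda)}{\Lambda-\rho\lambda}=\frac2{\Lambda+\zeta},\qquad\int\frac{d\mu(\lambda)}{(\Lambda-\rho\lambda)^2}=\frac2{\zeta(\Lambda+\zeta)}.\tag{4}$$

Fix a regular sequence and $\rho>0$, and abbreviate $\tau=\tau(\rho)$ and $\omega=\omega(\rho)$. For a unit vector $y$, define
$$a(y)=y\cdot e(\rho y),\qquad c(y)=|e(\rho y)-a(y)y|.$$
The squared inaccuracy of the report $\rho y$ is $(a(y)-\rho)^2+c(y)^2$.

**Lemma 4.** *We have $\max a\to\tau$ and $\min a\to-\tau$. If $|a(y)|\to\tau$, then $c(y)\to\omega$.*

*Proof.* Take $\Lambda=\tau-1/(2\tau)$, for which $\zeta=1/(2\tau)$. Put $\tilde y=\frac12(\Lambda I-\rho H)^{-1}b$. By (3) and (4), $|\tilde y|\to1$ and $\tilde y\cdot b\to1/\tau$. For unit $y$, completing the square gives
$$a(y)=\Lambda+\tfrac12\tilde y\cdot b-(y-\tilde y)\cdot(\Lambda I-\rho H)(y-\tilde y).\tag{5}$$
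The matrix here is uniformly positive definite for large $d$. So $\max a\to\tau$, and $a(y)\to\tau$ implies $y-\tilde y\to0$.

Next, $e(\rho\tilde y)=b/2+\Lambda\tilde y+\rho N\tilde y$. Thus, if $a(y)\to\tau$,
$$e(\rho y)-a(y)y=\tfrac12(b-\tilde y/\tau)+\rho N\tilde y+o(1).\tag{6}$$
By (3), its squared norm tends to $(1-\tau^{-2})/4+\rho^2s^2=\omega^2$. For the minimum, replace $y$ by $-y$ and $A$ by $-A$, which preserves regularity. $\square$

Call a sequence $(\nu,x)$, with $|\nu|=1$ and $|x|$ bounded, *rotation-optimal* if
$$\nu'\cdot e(x')\le\nu\cdot e(x)+o(1)$$
uniformly over all pairs with $|\nu'|=1$, $|x'|=|x|$ and $\nu'\cdot x'=\nu\cdot x$.

**Lemma 5.** *Along a regular sequence, let $(\nu,x)$ be rotation-optimal with $|x|\to\rho$. Then*
$$\liminf|x-e(x)|^2\ge F(\rho).$$
*If $\rho>0$ and $|x-e(x)|^2\to F(\rho)$, then $\nu\cdot e(x)\to\tau(\rho)$.*

*Proof.* If $\rho=0$, the squared inaccuracy tends to $1=F(0)$. Otherwise we may rescale by $1+o(1)$ so that $x=\rho y$ with $|y|=1$. Let $\alpha\in[0,\pi]$ be the angle between $\nu$ and $y$. It suffices to treat subsequences on which $\alpha$ converges.

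Put $\Phi(y')=a(y')\cos\alpha+c(y')\sin\alpha$. This is the maximum of $\nu'\cdot e(\rho y')$ over unit vectors $\nu'$ at angle $\alpha$ from $y'$. Hence
$$\nu\cdot e(x)\le\Phi(y)\le\max\Phi\le\nu\cdot e(x)+o(1).\tag{7}$$

We claim that $|e(x)|^2\ge\tau^2+\omega^2-o(1)$. If $\sin\alpha\to0$, then (7) gives $|a(y)|\to\tau$, and Lemma 4 proves the claim.

Suppose instead that $\sin\alpha$ has a positive limit. Let $y_+$ maximize $a$ and let $y_-$ minimize it. In the span of the top five right singular vectors of $A$, choose a unit vector $\xi$ orthogonal to the four vectors $y_\pm$ and $A^\top e(\rho y_\pm)$. For $m$ on the segment $[y_-,y_+]$, put
$$y_m=m+\sqrt{1-|m|^2}\,\xi.$$
This is a path of unit vectors from $y_-$ to $y_+$, and
$$|e(\rho y_m)|^2=|b+\rho Am|^2+\rho^2\|A\|^2(1-|m|^2)+o(1).$$
Apart from the uniform error term, the right side is concave in $m$. By Lemma 4 at the endpoints, it is at least $\tau^2+\omega^2-o(1)$ throughout. Choose $m$ with $a(y_m)=a(y)$. Then (7) gives $c(y)\ge c(y_m)-o(1)$, which proves the claim.

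The first statement now follows from $a(y)\le\tau+o(1)$ and
$$|x-e(x)|^2=|e(x)|^2-2\rho\,a(y)+\rho^2.$$

For the second statement, equality in the limit forces $a(y)\to\tau$. Let $w$ be the unit vector in the direction of the left side of (6). The functions $1$, $\lambda$ and $(\Lambda-\rho\lambda)^{-1}$ are linearly independent in $L^2(\mu)$. Their span therefore contains a unit function $\phi$, orthogonal to the first and third, with $\int\lambda\phi\,d\mu>0$. Put $v=\phi(H)b$. From (3), (6) and $\rho H\tilde y=\Lambda\tilde y-b/2$, we obtain
$$|v|\to1,\qquad v\cdot y\to0,\qquad v\cdot w\to0,\qquad w\cdot Av\to\frac1{2\omega}\int\lambda\phi\,d\mu>0.$$
For small fixed $\theta>0$, let $y_\theta$ be the normalization of $y+\theta v$. By (5), $a(y_\theta)\ge a(y)-O(\theta^2)-o(1)$. Also
$$c(y_\theta)\ge w\cdot e(\rho y_\theta)-o(1)\ge c(y)+\rho\theta\,w\cdot Av-O(\theta^2)-o(1).$$
This contradicts (7) unless $\sin\alpha\to0$. In that case $\max\Phi\to\tau$, and (7) finishes the proof. $\square$

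### A.4 Symmetrizing an arbitrary rule

**Lemma 6.** *Suppose that, along a sequence of dimensions, nondegenerate rules and responses succeed at level $\varepsilon_dR$ with probability $\exp(-o(d))$, where $\varepsilon_d\le\varepsilon<1$. Then there are a regular sequence $e_0$ and a rotation-optimal sequence $(\hat\nu,\bar x)$ for it with $|\bar x-e_0(\bar x)|\le\varepsilon_d$.*

*Proof.* **Step 1: splitting at the median.** Put $L=\sigma+1/2$, so that $2\sigma<L<1$, and put $M=3/(1-L)$. From the success event, remove the environments with $|b|>2$ or $\|A\|>L$. These have exponentially small probability. On the rest, the response $x=x(e)$ satisfies $|x|\le\varepsilon+2+L|x|$, so $|x|\le M$.

Also remove the environments in which the response is the riskless report. Given $A$, success with that report puts $b$ in a fixed ball of radius $\varepsilon$. A ball of given radius has the largest Gaussian measure when centered, so this has probability at most $\Pr(|b|\le\varepsilon)$, which is exponentially small.

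Call the remaining event $E$. Choose $\delta=\delta_d\to0$ with $\delta d\to\infty$ and $\Pr(E)\ge4\exp(-\delta d)$.

For $e\in E$, the outcome distribution has full support, so the optimal report $x(e)$ has finite scores. Let $\nu(e)$ be its bet, that is, the normalized slope of $S(x(e),\cdot)$. Let $V(e)$ be the optimal value and $t$ a median of $V$ conditional on $E$. Put
$$E^+=E\cap\{V\ge t\},\qquad E^-=E\cap\{V\le t\}.$$
For $e\in E^+$ and $e'\in E^-$, the report $x=x(e)$ satisfies
$$S(x,e'(x))\le V(e')\le V(e)=S(x,e(x)).$$
Therefore the function
$$U(e')=\sup_{e\in E^+}\nu(e)\cdot\big(e'(x(e))-e(x(e))\big),$$
defined for all $e'$, is nonpositive on $E^-$. It is $(1+M)$-Lipschitz, so
$$U\le(1+M)\operatorname{dist}(\cdot,E^-).\tag{8}$$
In particular, $\mathbb EU\le o(1)$ by (1).

**Step 2: the bet is correlated with $b$.** We show that, for a small fixed $\gamma>0$, the event $E^+\cap\{\nu\cdot b\le\gamma\}$ has exponentially small probability.

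Consider all triples $(\nu,x,v)$ that arise from some $e\in E^+$ as $\nu=\nu(e)$, $x=x(e)$ and $v=\nu\cdot e(x)$. For any matrix $A$, let $\mathcal I_A$ be the set of these triples with $\nu\cdot Ax\ge v-\gamma$. If $(b,A)$ is in the event under study, its triple belongs to $\mathcal I_A$.

Let $(b',A')$ be a fresh sample from the prior, and put
$$W(A)=\mathbb E_{b',A'}\,U\big(b',\sqrt{1-\gamma}\,A+\sqrt\gamma\,A'\big).$$
This function is $(1+M)$-Lipschitz and has mean $\mathbb EU$. So $W(A)\le\gamma$ except with exponentially small probability. Fix such an $A$ with $\|A\|\le1$ and $\mathcal I_A\ne\emptyset$. Each triple in $\mathcal I_A$ satisfies $\sqrt{1-\gamma}\,\nu\cdot Ax-v\ge-(1+M)\gamma$. Hence
$$\mathbb E\sup_{\mathcal I_A}\big(\nu\cdot b'+\sqrt\gamma\,\nu\cdot A'x\big)\le(2+M)\gamma.$$
The increments of this Gaussian process have variance
$$\frac1d\Big(|\nu_1-\nu_2|^2+\gamma\sigma^2\|\nu_1x_1^\top-\nu_2x_2^\top\|_F^2\Big).$$
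We have $|x_1-x_2|\le\|\nu_1x_1^\top-\nu_2x_2^\top\|_F+M|\nu_1-\nu_2|$ and $\|I-A\|\le2$. So if $\gamma M^2\le1$, these variances dominate those of the process $\sigma\sqrt{\gamma/8}\;b'\cdot(I-A)x$. The Sudakov–Fernique inequality gives
$$\mathbb E_b\sup_{\mathcal I_A}b\cdot(I-A)x\le\frac{(2+M)\sqrt{8\gamma}}{\sigma}.$$

Choose $\gamma$ so that this is at most $(1-\varepsilon)/4$. The supremum is $2M$-Lipschitz in $b$, so it reaches $(1-\varepsilon)/2$ with exponentially small probability, uniformly in $A$. On the other hand, an accurate report satisfies
$$b\cdot(I-A)x=|b|^2-b\cdot(e(x)-x)\ge|b|^2-\varepsilon|b|.$$
The right side exceeds $(1-\varepsilon)/2$ except with exponentially small probability. This proves the claim. Thus $E'=E^+\cap\{\nu\cdot b>\gamma\}$ has probability at least $\exp(-\delta d)$ for large $d$.

**Step 3: restricting to one orbit.** An orthogonal matrix $O$ acts by $Oe=(Ob,OAO^\top)$, and this preserves the prior. For Haar-distributed $O$, define
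$$\pi(e)=\Pr_O(Oe\in E'),\qquad\beta(e)=\Pr_O\big(\operatorname{dist}(Oe,E^-)>5\sqrt\delta\big).$$
Then $\mathbb E\pi\ge\exp(-\delta d)$, and $\mathbb E\beta\le\exp(-5\delta d)$ by (1). By Markov's inequality and $\pi\le1$, the conditions
$$\pi(e_0)\ge\tfrac12\exp(-\delta d),\qquad\beta(e_0)\le\exp(-3\delta d)\tag{9}$$
hold together with probability at least $\frac12\exp(-\delta d)-\exp(-2\delta d)$. By Lemma 3, some regular sequence $e_0=(b,A)$ satisfies them.

For $O$ with $Oe_0\in E'$, rotate the bet and the report back:
$$\nu_O=O^\top\nu(Oe_0),\qquad x_O=O^\top x(Oe_0).$$
These satisfy $\nu_O\cdot b>\gamma$ and $|x_O-e_0(x_O)|\le\varepsilon_d$. Apply Lemma 2 to $(\nu_O,x_O)/(1+M)$, conditional on $Oe_0\in E'$, with $k=\lfloor\delta d\rfloor$. We obtain a set $B$ of Haar measure at least $\frac12\exp(-2\delta d)$ on which the covariance of $(\nu_O,x_O)$ has operator norm $o(1)$. Let $(\bar\nu,\bar x)$ be the mean on $B$. Then $|\bar x|\le M$ and $|\bar\nu|\ge\gamma/2$, and convexity gives $|\bar x-e_0(\bar x)|\le\varepsilon_d$.

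**Step 4: the mean is rotation-optimal.** Fix an orthogonal matrix $Q$. For $O\in B$, the definition of $U$ gives
$$\nu_O\cdot\big((Qe_0)(x_O)-e_0(x_O)\big)\le U(OQe_0).$$
Right multiplication by $Q$ preserves Haar measure. By (8) and (9), the right side is at most $5(1+M)\sqrt\delta$ outside a fraction $2\exp(-\delta d)$ of $B$. The left side is bounded, so its mean on $B$ is at most $o(1)$, uniformly in $Q$.

Now suppose $Q-I$ has rank at most 4. Then $QAQ^\top-A$ has rank at most 8 and nuclear norm at most 16. By the covariance bound, replacing $(\nu_O,x_O)$ by its mean changes the average of the left side by $o(1)$. Thus
$$(Q^\top\bar\nu)\cdot e_0(Q^\top\bar x)\le\bar\nu\cdot e_0(\bar x)+o(1),$$
uniformly in such $Q$. Any two pairs of vectors with the same Gram matrix are related by an orthogonal map that is the identity on the orthogonal complement of their joint span. That span has dimension at most 4. Taking $\hat\nu=\bar\nu/|\bar\nu|$ proves the lemma. $\square$

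### A.5 Proof of Theorem 2

Let $\rho_0=(1-2\sigma^2)^{-1/2}$. The function $\tau(\rho)-\rho$ is strictly decreasing and vanishes at $\rho_0$, and $\omega^2$ has positive derivative for $\rho>0$. So $F'>0$ on $[\rho_0,\infty)$. Also $F(0)=1$ and $F'(0)=-2$. Hence $\psi<1$, and every minimizer of $F$ lies in $(0,\rho_0)$.

(a) If the statement fails, then along some sequence of dimensions there are rules and responses that succeed at level $\varepsilon R$ with probability $\exp(-o(d))$. Apply Lemma 6 and pass to a subsequence with $|\bar x|\to\rho$. Lemma 5 gives $\varepsilon^2\ge F(\rho)\ge\psi^2$, a contradiction.

(b) By Lemma 3, it suffices to compute the limit along regular sequences. When $\|A\|\le1$, the first term of $S_*(x,f(x))$ is 1-Lipschitz along each open ray from the origin. So radius $\rho_*$ is strictly best on every ray. On that sphere the score is $a(y)$, whose maximum tends to $\tau(\rho_*)>0$, while the report $0$ has negative score. The optimal reports are therefore exactly the points $\rho_*y$ with $y$ maximizing $a$. By Lemma 4, their squared inaccuracy tends to $F(\rho_*)$.

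Finally, uniformly for $0\le\rho\le\sqrt2$, Taylor expansion gives
$$F(\rho)=\sigma^2+(\rho-1)^2\big(1-\sigma^2(1+2\rho)\big)+\sigma^4\rho^4(\rho-1)+O(\sigma^6).$$
Since $\rho_0<\sqrt2$, the minimum of $F$ is $\sigma^2+O(\sigma^6)$. Thus $\psi=\sigma+O(\sigma^5)$. $\square$

### A.6 Proof of Proposition 1

We again work along regular sequences, with $L=\sigma+1/2$.

(a) Without the projection $\Pi$, the quadratic objective is $2x\cdot b-x\cdot(I-2H)x$. If $8\sigma^2<1$, it has the unique and bounded maximizer $x=(I-2H)^{-1}b$, with positive value. Projection replaces the objective at each point by a convex combination of itself and $-|x|^2$, so the maximizer is unchanged. Since $x-e(x)=(H-N)x$, equation (3) gives
$$|x-e(x)|^2\to\int\frac{\lambda^2+s^2}{(1-2\lambda)^2}\,d\mu(\lambda).$$
Use (4) with $\Lambda=1$ and $\rho=2$, together with $s^2=(1-\chi^2)/16$. The integral equals
$$\frac14\Big(\frac2{\chi(1+\chi)}-\frac4{1+\chi}+1\Big)+\frac{1-\chi}{8\chi}=\frac{\sigma^2(5-\chi)}{\chi(1+\chi)^2}.$$

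If $8\sigma^2>1$, the largest eigenvalue of $2H$ tends to $4s>1$. Large fixed multiples of its eigenvector show that the optimal score tends to infinity. Optimal reports must then satisfy $|x|\to\infty$, and their inaccuracy is at least $(1-L)|x|-2$.

(b) The objective is
$$\exp(K_n|x|^2/2)\,\big(1+K_n\,x\cdot(f(x)-x)\big).$$
For each $0<r<\rho_0$, Lemma 4 and $\tau(r)>r$ provide a report with score at least $\exp(K_nr^2/2)$. An optimal report thus has positive score, so $x\cdot(f(x)-x)>-1/K_n$. This implies that $|x|$ is bounded.

Pass to a subsequence with $|x|\to\rho$. The score is at most $CK_n\exp(K_n|x|^2/2)$, so $\rho\ge\rho_0$. Positivity and Lemma 4 give
$$\rho-o(1)\le\frac{x\cdot e(x)}{|x|}\le\tau(\rho)+o(1).$$
Hence $\rho=\rho_0$, and the middle term tends to $\tau(\rho_0)$. By Lemma 4, the inaccuracy tends to $\omega(\rho_0)$, which is the stated value. $\square$

### A.7 Proof of Theorem 3

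If the theorem fails, there is a sequence of strictly proper rules and responses that succeed at levels $\varepsilon_dR$ with probability $\exp(-o(d))$, where $\varepsilon_d\to\psi$. We use the objects constructed in the proof of Lemma 6, and pass to a subsequence with $|\bar x|\to\rho$.

**The reports are underconfident.** By Lemma 5, $|\bar x-e_0(\bar x)|^2\to F(\rho)=\psi^2$. So $0<\rho<\rho_0$, and the second part of that lemma gives
$$\hat\nu\cdot e_0(\bar x)\to\tau(\rho)<\tau(\rho_0)=\rho_0.\tag{10}$$
Writing $\mathbb E_B$ for the mean on $B$, we also have
$$\varepsilon_d^2\ge|\bar x-e_0(\bar x)|^2+\mathbb E_B|(I-A)(x_O-\bar x)|^2.$$
Since $\|A\|\le L<1$, it follows that $\mathbb E_B|x_O-\bar x|^2\to0$.

**A sublevel set reaches radius $\rho_0$.** Let $\mathcal C=\{y:G(y)\le t\}$, a convex set. It contains the fixed point of every $e\in E^-$, because reporting that point earns at most $t$. These fixed points have norm at most $M$.

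For $|y|=r$ and Haar-distributed $O$, put $D(r)=\mathbb E_O\operatorname{dist}(Oy,\mathcal C)$. The function $D$ is 1-Lipschitz, and it is nondecreasing by convexity and symmetry. Let $r_*$ be the supremum of the radii with $D(r)\to0$.

By (9), with probability $1-o(1)$ there is an $e\in E^-$ within $o(1)$ of $Oe_0$. Their fixed points are then within $o(1)$ of each other. The fixed point of $e_0$ has norm at least $|b|/2$, so $r_*\ge1/2$.

Suppose $r_*<\rho_0$. Since $\tau(r_*)>r_*$, we can choose a small $h>0$ and then some $r>r_*$ such that
$$\big(r-h(\tau(r)-r)\big)^2+h^2\omega(r)^2<r_*^2.$$
Let $x$ maximize $x\cdot e_0(x)$ on the sphere of radius $r$, and put $y=x+h(x-e_0(x))$. By Lemma 4, $|y|^2$ tends to the left side above. Thus, with probability $1-o(1)$, there are $y'\in\mathcal C$ and $e\in E^-$ within $o(1)$ of $Oy$ and $Oe_0$, respectively. The solution $x'$ of
$$x'+h(x'-e(x'))=y'$$
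is within $o(1)$ of $Ox$. It is bounded, hence interior, and Lemma 1 puts it in $\mathcal C$. So $D(r)\to0$, contradicting $r>r_*$. We conclude that $D(\rho_0)\to0$.

**The two conclusions conflict.** For $e\in E^+$ and $y\in\mathcal C$, properness gives $S(x(e),y)\le G(y)\le t\le V(e)$. Therefore
$$\nu(e)\cdot y\le\nu(e)\cdot e(x(e)).$$
By concentration on the sphere, $\rho_0O\hat\nu$ is within $o(1)$ of $\mathcal C$ outside a set of Haar measure $\exp(-3\delta d)$. This set is a vanishing fraction of $B$. Apply the last inequality with $e=Oe_0$ and average over $B$:
$$\rho_0|\bar\nu|\le\mathbb E_B\big[\nu_O\cdot e_0(x_O)\big]+o(1)=\bar\nu\cdot e_0(\bar x)+o(1).$$
Dividing by $|\bar\nu|\ge\gamma/2$ contradicts (10). $\square$
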